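# The Price of Staying on Schedule: Tight Trade-offs Between Regret and Pacing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Braverman, Liu, Mao, Schneider and Xue (2026) obtained regret independent of the horizon $T$ in online resource allocation, against $F$ experts whose cumulative spending stays within $D$ of a schedule. We determine what remains possible when the learner must itself stay within $W$ of the schedule. For two experts and one resource, the minimax regret is $\Theta(D+Te^{-W/D})$, so every fixed $W$ forces linear regret. With $m$ resources, horizon-free regret becomes possible at width $W=\Theta(D\sqrt{\log F\,\log T\,\log(mT)})$.

If the learner may leave money unspent (subpacing), the minimax regret is
$$\Theta\Big(\min\Big\{\sqrt{DT\log F},\ D\sqrt{\log F\log(m+1)}+\frac{D^2\log F\log(m+1)}{W-D}\Big\}\Big).$$
In particular, the dependence on $m$ in their main theorem is optimal, and the $\log T$ in their subpacing guarantee can be removed.

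## 1 Introduction

In prediction with expert advice, a learner can move freely between experts. Budgets take this freedom away. A learner that switches between two experts may pay for the expensive periods of both, even though each expert is affordable alone.

Braverman et al. [BLMSX26] quantify this effect. They call an expert *$D$-pacing* if its cumulative spending is always within $D$ of a baseline schedule. In online resource allocation (ORA), the learner sees the current rewards and costs before acting. There they achieve regret $O(D\sqrt{\log F\log(m+1)})$ against $F$ such experts with $m$ resources. In online learning with resource constraints (OLRC), the learner acts first, and their bound gains a term $O(\sqrt{T\log F})$. Both bounds are tight for $m=1$.

These results constrain only the learner's total spending. However, an advertiser who supplies a schedule usually wants the learner to follow it too. In their warm-up example, Braverman et al. achieve this: the learner has regret $O(D)$ and is $O(D)$-pacing. For general instances they prove a weaker, one-sided property called *subpacing*, which allows arbitrary underspending. Even that guarantee has a width that grows with $\log T$. This raises the question: **how much regret must a learner accept in order to stay on schedule?**

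### 1.1 A Toy Example: A Price Bubble

Suppose that all useful actions cost nearly the scheduled amount, and that each unit of reduced spending brings $v$ extra reward. The price $v$ starts at $v_0$. At each of $n$ stages, a fair coin either doubles it or sets it to zero for good. Two experts take turns being $D$ ahead of the schedule and $D$ behind it, and both finish exactly on budget.

The price is a martingale, so timing does not help the learner. If it may leave at most $W$ unspent, its expected extra reward is at most $Wv_0$.

The bubble bursts at stage $k$ with probability $2^{-k}$, and one expert then gains at least $2^{k-1}Dv_0$. So the better expert gains at least $nDv_0/2$ in expectation. Bounded rewards permit a top price $2^nv_0$ of order $T/D$. Taking $n$ slightly above $2W/D$ gives regret of order $T4^{-W/D}$. Section 3 makes this rigorous and finds the exact exponent.

### 1.2 Our Results

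We study fractional play with full information and a bounded reward-to-cost ratio. Throughout,
$$L=\lfloor\log_2F\rfloor,\qquad \ell=\lfloor\log_2(m+1)\rfloor .$$
We assume that $F\ge2$, that $D\ge1$ is an integer, that $W\ge D$, and that $T\ge51DL$. All hidden constants are absolute.

Let $\mathrm{Pace}(W)$ be the minimax ORA regret of budget-feasible $W$-pacing learners. Let $\mathrm{Sub}(W)$ be the same quantity for $W$-subpacing learners.

**Theorem 1 (Two experts).** For $F=2$ and $m=1$,
$$\mathrm{Pace}(W)=\Theta\big(D+Te^{-W/D}\big).$$

**Theorem 2 (Pacing learners).** For an integer $n\ge1$, put $W_n=D\sqrt{Ln(n+\ell)}$. There is an absolute constant $C$ for which the following hold.

(a) If $W\ge CW_n$, then $\mathrm{Pace}(W)=O(Te^{-n}+D\sqrt{L\ell})$.

(b) If $W\le W_n/320$ and $T\ge68D(nL+\ell)$, then $\mathrm{Pace}(W)=\Omega\big(T4^{-n}/\sqrt{L+\ell}\big)$.

For example, let $T$ be large and $D,L,\ell\le T^{1/4}$. Take $n=\lceil\ln T\rceil$ in (a) and $n=\lfloor\frac1{32}\log_2T\rfloor$ in (b). Then, across a constant-factor window around
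$$W=D\sqrt{\log F\cdot\log T\cdot\log(mT)},$$
the regret falls from more than $T^{3/4}$ to $O(D\sqrt{L\ell})$.

The lower bounds in Theorems 1 and 2 use pacing only at the final round. They apply to every budget-feasible learner that promises to leave at most $W$ of each budget unspent.

**Theorem 3 (Subpacing learners).** For $D\le W\le\infty$,
$$\mathrm{Sub}(W)=\Theta\Big(\min\Big\{\sqrt{DTL},\ D\sqrt{L\ell}+\frac{D^2L\ell}{W-D}\Big\}\Big).$$
At $W=D$ the last fraction is read as $+\infty$.

The case $W=\infty$ is the original problem of [BLMSX26]. For long horizons, attaining its optimal regret requires $W=\Omega(D\sqrt{L\ell})$, and a width of this order suffices.

Finally, the exponential decay in Theorem 1 depends on seeing the current round.

**Theorem 4 (No pre-decision feedback).** In OLRC with $m=1$ and $2DL\le W\le\sqrt{TL}/105$, the minimax regret of budget-feasible $W$-pacing learners is $\Theta(DTL/W)$.

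### 1.3 Related Work

**Learning with budgets.** Sublinear regret against the usual budgeted benchmarks is impossible in adversarial environments [ISSS22]. Benchmarks tied to a spending plan avoid this obstacle [BLMSX25, SCMGK25, BLMSX26]. We take random-walk prices and experts indexed by sign vectors from [BLMSX25].

Prices that rise and then crash are the classical hard case for one-way trading [EFKT01], and they also appear in [ISSS22]. Resources indexed by a hypercube were used in [AWY14]. Neyman [Ney13] proved that martingales of probabilities can have variation growing as the square root of the logarithm of the dimension.

**Learning with buffers.** Geulen, Vöcking and Winkler [GVW10] obtain tight square-root regret when the learner and the experts have buffers of equal size. The endpoint $W=D$ of Theorem 3 is the analogue of their result. We use their idea of slowly moving weights at that endpoint.

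**Burkholder functions.** Our potentials satisfy a form of the zigzag concavity of Burkholder [Bur84], which Foster, Rakhlin and Sridharan [FRS17] brought to online learning. The function $(1-|x|)e^{|x|+y}$ in Section 3 comes from the sharp exponential estimates for martingale transforms and BMO [Bur84, SV11, SVZ23]. The square root in Lemma 11 was suggested by the function in [SV11]. We verify all the concavity properties that we need.

### 1.4 Comparisons with Prior Work

The lower bounds in [BLMSX25, BLMSX26] concern one resource and do not involve the learner's width. For ORA they give $\Omega(D\sqrt{\log F})$. Theorem 3 raises this to $\Omega(D\sqrt{\log F\log(m+1)})$ when $T\ge51D\ell$. With the classical experts lower bound, this shows that both main bounds of [BLMSX26] have optimal joint dependence on $F$ and $m$.

The subpacing algorithm of [BLMSX26, Section 5.2] has a term of order $D^2\log F\log(mT)/(W-D)$ once $W-D$ exceeds a constant. We replace $\log(mT)$ by $\log(m+1)$ and prove that the result is optimal. Theorem 1 shows that the two-sided guarantee of their warm-up cannot extend to general instances. Our algorithms build on their minimax controller and their hard-stop argument.

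Two-sided pacing here refers to real spending. If the learner may burn money freely, pacing reduces to subpacing. For general $F$ and $m$, we do not determine the constant in the exponent of Theorem 2.

## 2 Models and Preliminaries

### 2.1 Problem Setup

In round $t$, each expert $f$ recommends a distribution $q_t^f$ over a finite set of actions. Action $a$ has reward $r_t(a)\in[0,1]$ and cost vector $c_t(a)\in[0,1]^m$. The null action $\bot$ has zero reward and zero cost. The learner chooses a distribution $p_t$, earns the mean reward $r_t(p_t)$, and pays the mean cost $c_t(p_t)$. We write $r_t^f=r_t(q_t^f)$ and $c_t^f=c_t(q_t^f)$.

We assume that
$$r_t(a)\le c_t^i(a)\qquad\text{for all }t,a,i.\tag{1}$$
A reward-to-cost ratio $\alpha>1$ multiplies our upper bounds by $\alpha$, as one sees by dividing all rewards by $\alpha$.

Each resource has baseline $b\in[0,1]^T$ and budget $B=\sum_tb_t$. Define
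$$R_t^f=\sum_{s\le t}\big(r_s^f-r_s(p_s)\big),\qquad Y_t=\sum_{s\le t}\big(c_s(p_s)-b_s\mathbf 1\big).$$
Let $S_t$ be the $m\times F$ matrix whose column $f$ is $\sum_{s\le t}(c_s^f-b_s\mathbf 1)$. An instance is *valid* if (1) holds and all entries of every $S_t$ lie in $[-D,D]$. The regret is $\max_fR_T^f$.

A learner has one of the following properties if it satisfies the stated condition on every valid instance.

- It is *budget feasible* if $Y_T\le0$.
- It is *$W$-pacing* if $\|Y_t\|_\infty\le W$ for all $t$.
- It is *$W$-subpacing* if, for each $i$, there are $d_t\in[0,b_t]$ with $|\sum_{s\le t}(c_s^i(p_s)-d_s)|\le W$ for all $t$.

Minimax values refer to the baseline $b\equiv\frac12$, and are infinite if no learner qualifies. Our algorithms are deterministic, work for every $b$, and allow an adaptive adversary. Our lower bounds use finitely supported oblivious distributions of instances. By fixing the random seed, they also cover the expected regret of randomized learners.

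### 2.2 Two Elementary Facts

The first fact is a variant of the characterization of subpacing in [BLMSX26].

**Lemma 5.** A scalar cost path $(c_t)$ is $W$-subpacing if and only if there are $X_t\in[-W,W]$ with $X_0=0$ and $c_t-b_t\le X_t-X_{t-1}$. In that case, one such sequence is
$$\widetilde X_0=0,\qquad \widetilde X_t=\max\{-W,\ \widetilde X_{t-1}+c_t-b_t\}.$$

*Proof.* Given a witness $(d_t)$, take $X_t=\sum_{s\le t}(c_s-d_s)$.

Conversely, given any such $X$, induction shows that $\widetilde X_t\le X_t$. Hence $\widetilde X$ also qualifies. Put $d_t=c_t-(\widetilde X_t-\widetilde X_{t-1})\le b_t$. Either $d_t=b_t$, or $\widetilde X_t=-W$ and $d_t\ge c_t\ge0$. So $(d_t)$ is a witness. ∎

Second, if $Z$ is a sum of $h$ independent uniform signs, Khintchine's inequality gives $\mathbb E|Z|\ge\sqrt{h/2}$ [Sza76]. By Cauchy–Schwarz, every event $\mathcal E$ then satisfies
$$\mathbb E\big[|Z|\mathbf 1_{\mathcal E^c}\big]\ge\sqrt{h/2}-\sqrt{h\Pr(\mathcal E)}.\tag{2}$$

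### 2.3 From Markets to Hard Instances

Fix a filtration $(\mathcal G_k)_{k=0}^K$ on a finite probability space, with $\mathcal G_0$ trivial. A *market of length $K$* consists of adapted prices $v_0,\dots,v_K\in\mathbb R^m_{\ge0}$ and $\mathcal G_{k-1}$-measurable positions $u_k^f\in[-1,1]^m$, for each $k\in[K]$ and each expert $f$. Put
$$G^f=\sum_{k=1}^K\langle u_k^f,v_k-v_{k-1}\rangle,\qquad \mathrm{Val}=\mathbb E\max_fG^f,$$
$$\mathrm{Drift}=\sum_{k=1}^K\mathbb E\,\big\|\mathbb E[v_k-v_{k-1}\mid\mathcal G_{k-1}]\big\|_1 .$$
Unused resources get zero prices and positions. Unused experts copy another expert.

**Lemma 6.** Suppose that $\|v_k\|_1\le P_k$ for constants $P_k\ge1$ with $17D\sum_{k=0}^KP_k\le T$. The following lower bounds hold for worst-case regret in ORA.

(a) If $v$ is a martingale, a learner that always has $Y_T\ge-W\mathbf 1$ has regret at least $D\,\mathrm{Val}-W\|v_0\|_1$.

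(b) If $v$ is a martingale and all $P_k=1$, a budget-feasible learner has regret at least $D\,\mathrm{Val}/2$.

(c) If all $P_k=1$, a $W$-subpacing learner has regret at least $(D\,\mathrm{Val}-W\,\mathrm{Drift}-W)/2$.

*Proof.* Let $s=-1$ in (a), and $s=\frac12$ in (b) and (c). Split the $T$ rounds into phases $0,\dots,K$ of deterministic lengths $n_k\ge16DP_k$. Set $u_0^f=u_{K+1}^f=0$. Each expert $f$ always recommends its own action $a_f$. Throughout phase $k$,
$$c_t(a_f)=\tfrac12\mathbf 1+\operatorname{sgn}(s)\frac D{n_k}(u_k^f-u_{k+1}^f),\qquad r_t(a_f)=\tfrac14+s\langle v_k,c_t(a_f)-\tfrac12\mathbf 1\rangle.$$

Each of these costs is within $1/(8P_k)$ of $\frac12$. So the costs lie in $[\frac38,\frac58]$ and the rewards lie in $[\frac18,\frac38]$, which gives (1). Expert $f$'s deviation from the baseline moves linearly during phase $k$ and ends the phase at $-\operatorname{sgn}(s)Du_{k+1}^f$. Thus the instance is valid, and each expert spends exactly its budget. Summation by parts shows that expert $f$ earns $T/4+|s|DG^f$.

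Every action satisfies $r_t(a)\le\frac14+s\langle v_k,c_t(a)-\frac12\mathbf 1\rangle$. For $\bot$ this holds because $s\|v_k\|_1\le\frac12$. Let $Z_k$ be the value of $Y$ at the start of phase $k$, and let $Z_{K+1}=Y_T$. The learner earns at most
$$\frac T4+s\sum_{k=0}^K\langle v_k,Z_{k+1}-Z_k\rangle=\frac T4+s\langle v_K,Z_{K+1}\rangle-s\sum_{k=1}^K\langle v_k-v_{k-1},Z_k\rangle.\tag{3}$$

The data in phases $0,\dots,k-1$ are $\mathcal G_{k-1}$-measurable, and hence so is $Z_k$. For a martingale, the last sum in (3) therefore has mean zero. The middle term has mean at most $W\|v_0\|_1$ in (a), and it is nonpositive in (b).

For (c), replace $Y$ coordinatewise by the process $\widetilde X$ of Lemma 5. This process depends only on the past, and its increments dominate those of $Y$. Since $sv_k\ge0$, the bound (3) still holds. Now $\|Z_k\|_\infty\le W$, so the mean of (3) is at most $T/4+(W+W\,\mathrm{Drift})/2$. ∎

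### 2.4 From Potentials to Algorithms

Let $\Delta_F$ be the simplex over the experts, with vertices $e_f$ and center $\bar w$. Call a continuous function $U:\Delta_F\times\mathbb R^m\to\mathbb R$ *admissible* if it has two properties:

- $U(w,z)$ is convex in $z$.
- The map $w\mapsto U(w,y-Sw)$ is concave for all $y\in\mathbb R^m$ and $S\in[-D,D]^{m\times F}$.

Nonnegative combinations of admissible functions are admissible. Define
$$\Phi_t(w)=\langle w,R_t\rangle+U(w,Y_t-S_tw),\qquad M_t=\max_w\Phi_t(w).$$
The *$U$-controller* observes round $t$ and chooses $p_t$ to minimize $M_t$, ignoring the budget. The next lemma is the minimax argument of [BLMSX26].

**Lemma 7.** If $U$ is admissible, then $M_t\le M_{t-1}$.

*Proof.* The quantity $\Phi_t(w)$ is continuous, convex in $p_t$, and concave in $w$. Both variables range over compact convex sets, so the minimax theorem lets us choose $p_t$ after $w$. The choice $p_t=\sum_fw_fq_t^f$ gives $\Phi_t(w)=\Phi_{t-1}(w)$. ∎

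The learner follows a controller until the first round $\tau$ in which this would exceed a budget. In that round it plays $\lambda p_\tau+(1-\lambda)\bot$ with the largest feasible $\lambda$. Afterwards it plays $\bot$.

**Lemma 8 (Hard stop).** Suppose that a controller satisfies
$$R_t^f+\|(Y_t-S_te_f)_+\|_\infty\le\Gamma\qquad\text{for all }t\ge0\text{ and all }f.$$
Then the learner is budget feasible and has regret at most $\Gamma+D+1$. If the controller is $W$-subpacing, so is the learner. If the controller is $W$-pacing, the learner is $2W$-pacing, and it is $W$-pacing when $m=1$.

*Proof.* If there is no stop, the claims are immediate. Otherwise, let $j$ be a resource exhausted in round $\tau$. The learner spent at least $B-1$ of it before round $\tau$, and expert $f$ spends at most $B+D$ of it in total. By (1), the expert earns at most
$$D+1+(Y_{\tau-1}-S_{\tau-1}e_f)_j$$
from round $\tau$ onward. Adding $R^f_{\tau-1}$ gives the regret bound.

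Stopping only lowers costs. It therefore preserves upper bounds on $Y_t$, and by Lemma 5 it preserves subpacing.

For the lower bound on $Y_t$, note that the learner's final spending vector is a convex combination of the controller's cumulative spending at times $\tau-1$ and $\tau$. For a $W$-pacing controller, the coordinates of this vector differ by at most $2W$, and coordinate $j$ equals $B$. From round $\tau$ onward, the learner's deviation is thus at least $-2W$ in every resource and at least $0$ in resource $j$. ∎

Let $H(w)=-\sum_fw_f\ln w_f$. Along a line with direction $h$ in the interior of $\Delta_F$, Cauchy–Schwarz gives
$$H''=-\sum_fh_f^2/w_f\le-\|h\|_1^2.\tag{4}$$
By continuity, it suffices to check concavity on such lines. For $\delta>0$ and $\beta=2\log_2(m+1)\ge2$, define
$$Q_\delta(w,z)=\frac{2\beta D^2}{\delta}H(w)+\frac{\|z_+\|_\beta^2}{2\delta}+\frac\delta2,\qquad \Gamma_\delta=\frac{2\beta D^2\ln F}{\delta}+\frac\delta2 .$$

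**Lemma 9.** The function $Q_\delta$ is admissible. Moreover,
$$Q_\delta(w,z)\ge\|z_+\|_\infty\qquad\text{and}\qquad Q_\delta(w,0)\le\Gamma_\delta\le Q_\delta(\bar w,z).$$

*Proof.* The inequalities follow from $0\le H\le H(\bar w)=\ln F$ and $x^2/(2\delta)+\delta/2\ge x$.

The function $\frac12\|z_+\|_\beta^2$ is convex and continuously differentiable. Along a line with direction $k$ it is piecewise smooth. On a piece where $z_+\ne0$, its second derivative is at most
$$(\beta-1)\|z_+\|_\beta^{2-\beta}\sum_{i:z_i>0}z_i^{\beta-2}k_i^2\le(\beta-1)\|k\|_\beta^2,$$
by Hölder's inequality. On the other pieces it vanishes. For $k=-Sh$ we have
$$\|k\|_\beta^2\le m^{2/\beta}D^2\|h\|_1^2\le2D^2\|h\|_1^2.$$
Together with (4), this proves concavity. ∎

**Lemma 10.** Let $V\ge0$ be admissible with $V(w,0)\le1$ for all $w$, and let $\rho>0$. The $(Q_\delta+\rho V)$-controller satisfies
$$V(\bar w,Y_t-S_t\bar w)\le1+T/\rho\qquad\text{for all }t.$$
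With the hard stop, its regret is at most $\Gamma_\delta+\rho+D+1$.

*Proof.* Lemmas 7 and 9 give $\Phi_t(w)\le M_0\le\Gamma_\delta+\rho$. For the first claim, take $w=\bar w$ and use $\langle\bar w,R_t\rangle\ge-T$. For the second, take $w=e_f$ and apply Lemma 8. ∎

## 3 A Warm-up Example: Two Experts and One Resource

This section proves Theorem 1.

### 3.1 The Hard Instance

First take $K=1$, $v_0=\frac12$, $v_1$ uniform on $\{0,1\}$, and positions $\pm1$. Lemma 6(b) recovers the spend-or-save bound $\mathrm{Pace}(W)\ge D/4$.

For the exponential term, put
$$J=\lceil e^{W/(2D)+2}\rceil,\qquad P=\frac T{34D}.$$
If $P<J^2$, then $Te^{-W/D}=O(D)$ and we are done. So assume that $P\ge J^2$.

The price starts at $P/J^2$, and the market has $J-1$ steps. From $P/j^2$, the price rises to $P/(j-1)^2$ with probability $(j-1)^2/j^2$. Otherwise it drops to zero and stays there. This is a martingale. The caps $P_k=P/(J-k)^2$ are at least $1$ and sum to at most $2P$, so Lemma 6 applies.

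Give the experts the positions $u_k^1=(-1)^k$ and $u_k^2=-u_k^1$. Then $\max_fG^f=|G^1|$.

Suppose that the crash occurs at step $k$. The earlier price increments are positive and increasing, so their contribution to $G^1$ is zero or has sign $(-1)^{k-1}$. The crash contributes $(-1)^{k-1}v_{k-1}$. Hence $|G^1|\ge v_{k-1}$.

A crash from $P/j^2$ has probability $(2j-1)/J^2$. Therefore
$$\mathrm{Val}\ge\frac P{J^2}\sum_{j=2}^J\frac{2j-1}{j^2}\ge\frac P{J^2}(2\ln J-3)\ge\frac P{J^2}\Big(\frac WD+1\Big).$$
By Lemma 6(a), the regret is at least $DP/J^2=\Omega(Te^{-W/D})$.

### 3.2 An Optimal Algorithm

If $W<3D$, follow one expert and apply the hard stop. This learner is $D$-pacing, and its regret is at most $T=O(Te^{-W/D})$.

Now let $W\ge3D$. Write $x=w_1-w_2\in[-1,1]$ and set
$$V(w,z)=(1-|x|)e^{|x|}\cosh(z/D).$$
This function is nonnegative, convex in $z$, and at most $1$ at $z=0$.

When $z=y-Sw$, the quantity $z/D$ is affine in $x$ with slope in $[-1,1]$. So admissibility follows if $g(x)=(1-|x|)e^{|x|+\lambda x}$ is concave whenever $|\lambda|\le1$. For $0<x<1$,
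$$g''(x)=(1+\lambda)\big[(1+\lambda)(1-x)-2\big]e^{(1+\lambda)x}\le0.$$
The case $x<0$ is symmetric, and both one-sided derivatives at $0$ equal $\lambda$. Thus $g$ is concave.

Apply Lemma 10 with $\delta=D$ and $\rho=4Te^{1-W/D}$. The regret is $O(D+Te^{-W/D})$. For $z=Y_t-S_t\bar w$,
$$e^{|z|/D}\le2+2T/\rho=2+\tfrac12e^{W/D-1}\le e^{W/D-1}.$$
Hence $|Y_t|\le|z|+D\le W$. By Lemma 8 the learner is $W$-pacing. ∎

## 4 Algorithms for Pacing and Subpacing Learners

### 4.1 Key Curvature Lemma

For many experts, we multiply an exponential penalty on spending by a square root of the entropy. The curvature of the square root absorbs the cross term between the two factors.

**Lemma 11.** Let $\kappa>0$ and $\eta=\big(2D\sqrt{(\kappa+2)\ln F}\big)^{-1}$. Define
$$\Psi(z)=\frac1\kappa\ln\Big(\frac1m\sum_{i=1}^m\cosh(\kappa\eta z_i)\Big),\qquad V(w,z)=\sqrt{\frac{\ln F+H(w)}{2\ln F}}\;e^{\Psi(z)}.$$
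Then $V$ is admissible, $V(w,0)\le1$, and $V(\bar w,z)=e^{\Psi(z)}$.

*Proof.* The last two claims are immediate. The function $\kappa\Psi$ is the logarithm of the mean of the $2m$ exponentials $e^{\pm\kappa\eta z_i}$. So $\Psi$, and hence $V$, is convex in $z$.

Move $w$ in direction $h$ and $z$ in direction $-Sh$. The first two derivatives of $\kappa\Psi$ are the mean and the variance of a distribution on the numbers $\pm\kappa\eta(Sh)_i$. Therefore
$$|\Psi'|\le\eta D\|h\|_1,\qquad \Psi''\le\kappa\eta^2D^2\|h\|_1^2.$$
Put $A=\frac12\ln(\ln F+H)$. By (4),
$$A''+2(A')^2=\frac{H''}{2(\ln F+H)}\le-\frac{\|h\|_1^2}{4\ln F}.$$
Since $V$ is a constant multiple of $e^{A+\Psi}$,
$$\begin{aligned}\frac{V''}V&=A''+\Psi''+(A'+\Psi')^2\\&\le A''+2(A')^2+\Psi''+2(\Psi')^2\\&\le\Big((\kappa+2)\eta^2D^2-\frac1{4\ln F}\Big)\|h\|_1^2=0.\qquad∎\end{aligned}$$

### 4.2 The Pacing Algorithm

*Proof of Theorem 2(a).* Use Lemmas 10 and 11 with
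$$\kappa=\frac{\ln(2m)}n,\qquad\rho=\frac T{e^n-1},\qquad\delta=D\sqrt{L\ell}.$$
The regret is $O(Te^{-n}+D\sqrt{L\ell})$.

For $z=Y_t-S_t\bar w$, Lemma 10 gives $\Psi(z)\le n$. Keeping only the largest exponential in $\Psi$ gives $\Psi(z)\ge\eta\|z\|_\infty-n$. Thus
$$\|Y_t\|_\infty\le D+\frac{2n}\eta=D+4D\sqrt{n\big(2n+\ln(2m)\big)\ln F}=O(W_n).$$
The hard stop at most doubles this width. ∎

### 4.3 The Subpacing Algorithms

The upper bound in Theorem 3 is the better of two guarantees.

**Proposition 12.** For every $\delta>0$, some budget-feasible $(D+\delta)$-subpacing learner has regret at most $\Gamma_\delta+D+1$.

*Proof.* Run the $Q_\delta$-controller with $Y_t$ replaced by the coordinatewise clipped state
$$\widetilde Y_0=0,\qquad\widetilde Y_t=\max\{-D\mathbf 1,\ \widetilde Y_{t-1}+c_t(p_t)-b_t\mathbf 1\}.$$
Every coordinate of $S_tw$ is at least $-D$, and $Q_\delta$ depends on $z$ only through $z_+$. So clipping leaves $\Phi_t$ unchanged, and the proof of Lemma 7 gives $M_t\le\Gamma_\delta$. Since $\widetilde Y_t\ge Y_t$, Lemma 8 gives the regret bound.

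By Lemma 5, it remains to show that $\widetilde Y_t^i\le D+\delta$. Suppose that this first fails in round $t$, for resource $i$. Then $c_t^i(p_t)>0$.

Consider the plays $\lambda p_t+(1-\lambda)\bot$ for $\lambda\in[\lambda_0,1]$. Choose $\lambda_0<1$ so close to $1$ that coordinate $i$ still exceeds $D+\delta$. For every such $\lambda$ and every $w$, the argument $z$ of $Q_\delta$ has $z_i>\delta$. The gradient $g=\nabla_zQ_\delta$ is then nonnegative, has $g_i>0$, and satisfies
$$\|g\|_1\ge\|g\|_{\beta/(\beta-1)}=\|z_+\|_\beta/\delta>1.$$
By (1),
$$\frac{d}{d\lambda}\Phi_t(w)=\langle g,c_t(p_t)\rangle-r_t(p_t)\ge\Big(1-\frac1{\|g\|_1}\Big)\langle g,c_t(p_t)\rangle>0.$$
So the play at $\lambda_0$ strictly lowers $\Phi_t(w)$ for every $w$. By compactness it strictly lowers $M_t$, which contradicts the choice of $p_t$. ∎

For $W>D$, take $\delta=\min\{W-D,D\sqrt{L\ell}\}$. This gives regret $O(D\sqrt{L\ell}+D^2L\ell/(W-D))$.

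**Proposition 13.** Some budget-feasible $D$-subpacing learner has regret $O(\sqrt{DTL})$.

*Proof.* Let $\bar r_t$ and $\bar c_t$ be the reward and cost of the expert mixture $w_t$, where
$$w_1=\bar w,\qquad w_{t+1,f}=w_{t,f}\,\frac{1+\gamma r_t^f}{1+\gamma\bar r_t}.$$
For every $\gamma>0$,
$$\|w_{t+1}-w_t\|_1\le2\gamma\bar r_t,\qquad\sum_{s\le t}(r_s^f-\bar r_s)\le\frac{\ln F}\gamma+\frac{\gamma T}2.\tag{5}$$
The first bound follows directly from the update. The second follows from $w_{t+1,f}\le1$ and $x-x^2/2\le\ln(1+x)\le x$ for $x\ge0$. The vectors $X_t=S_tw_{t+1}\in[-D,D]^m$ satisfy
$$X_t-X_{t-1}=\bar c_t-b_t\mathbf 1+S_t(w_{t+1}-w_t).\tag{6}$$

Take $\gamma=\sqrt{L/(DT)}$, so that $2\gamma D\le1$. Play the mixture $w_t$ with weight $1-2\gamma D$, and $\bot$ with the remaining weight. By (1), (5) and (6),
$$X_t-X_{t-1}\ge(1-2\gamma D)\bar c_t-b_t\mathbf 1.$$
So this controller is $D$-subpacing by Lemma 5, and $Y_t\le D\mathbf 1$. Lemma 8 applies with
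$$\Gamma=\frac{\ln F}\gamma+\frac{\gamma T}2+2\gamma DT+2D=O(\sqrt{DTL}).\qquad∎$$

## 5 Extension: Pacing Without Pre-decision Feedback

*Proof of Theorem 4.*

**Upper bound.** Play the mixtures $w_t$ of Proposition 13 without scaling, using $\gamma=(W-D)/(2DT)$. By (5) and (6), $|Y_t|\le D+2\gamma DT=W$.

Switch permanently to $\bot$ once less than one unit of budget remains. After the switch the deviation stays in $[-1,W]$. The regret argument of Lemma 8 is unchanged, and it gives
$$\frac{\ln F}\gamma+\frac{\gamma T}2+W+2D+1=O(DTL/W).$$
Here we used $W\ge2D$ and $W^2\le TL$.

**Lower bound.** Put
$$k=\Big\lceil\Big(\frac{26W}{DL}\Big)^2\Big\rceil\le\frac{677W^2}{D^2L^2},\qquad N=\Big\lfloor\frac T{2kL}\Big\rfloor,\qquad P=\frac N{8D}.$$
The upper limit on $W$ gives $N\ge8D^2$ and $N=\Omega(TD^2L/W^2)$.

There are two non-null actions, $+$ and $-$. Time is divided into $L$ blocks of $k$ windows each. Expert $\sigma\in\{\pm1\}^L$ plays action $\sigma_i$ in block $i$. Each window has two parts.

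1. For $D^2$ rounds, both actions have reward $\frac14$. Action $\pm$ costs $\frac12\pm\xi/4$, where $\xi$ is a fresh uniform sign in each round. If the running sum of the terms $\xi/4$ reaches $\pm D$, the sum freezes and both costs become $\frac12$. Let $X$ be the final value of the sum.
2. For $N$ rounds, action $\pm$ has cost $\frac12\mp X/N$ and reward $\frac14\pm X/(8D)$.

The windows take at most $2kLN\le T$ rounds. In the remaining rounds both actions have cost $\frac12$ and reward $\frac14$. The instance is valid, because $|X|\le D$ and $N\ge8D$.

In every round,
$$\mathbb E\big[r_t(p_t)+P\big(c_t(p_t)-\tfrac12\big)\big]\le\tfrac14.$$
In the first part of a window, this holds because $p_t$ is chosen before $\xi$ is seen. Elsewhere it holds for each action. Since $Y_T\ge-W$, the learner's expected reward is at most $T/4+PW$.

The variable $X$ is symmetric and has $\mathbb EX^2\le D^2/16$. So freezing has probability at most $1/16$, and (2) gives
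$$\mathbb E|X|\ge\frac D4\Big(\frac1{\sqrt2}-\frac14\Big)\ge\frac D9.$$
Write each of $k$ independent copies of $X$ as a magnitude times an independent uniform sign. Jensen's inequality over the magnitudes, followed by Khintchine's inequality, gives
$$\mathbb E|X_1+\dots+X_k|\ge\frac D9\sqrt{k/2}\ge\frac{D\sqrt k}{13}.$$

Expert $\sigma$ gains an extra $P\sigma_iX$ in each window of block $i$. The best expert therefore earns at least $T/4+PDL\sqrt k/13\ge T/4+2PW$ in expectation. The regret is at least $PW=\Omega(DTL/W)$. ∎

## 6 Lower Bounds

### 6.1 Encoding Many Random Walks in One Price Vector

Index $2^d-1$ resources by the nonempty sets $I\subseteq[d]$. For $\theta\in[0,1]^d$, define
$$\pi_I(\theta)=\prod_{j\in I}\theta_j\prod_{j\notin I}(1-\theta_j),\qquad\chi_j(I)=\mathbf 1\{j\in I\}.$$
Then $\|\pi(\theta)\|_1\le1$ and $\langle\chi_j,\pi(\theta)\rangle=\theta_j$. Thus a price vector of mass at most one carries $d$ separately tradable quantities.

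Fix integers $N,h\ge1$, and put $\varepsilon=1/(2N)$ and $K=Lh$. The *cube walk* starts at $\theta^0=(\frac12,\dots,\frac12)$. Each step picks the first coordinate $j$ with $\theta_j\notin\{0,1\}$ and adds $\varepsilon\xi$ to it, where $\xi$ is a fresh uniform sign. If no such coordinate exists, the walk is *exhausted* and stays where it is.

Since $\pi$ is affine in each coordinate, $\pi(\theta)$ is a martingale. The quantity $\|\theta-\theta^0\|_2^2$ grows by $\varepsilon^2$ in conditional expectation at each move. It equals $d/4$ at exhaustion.

Divide $K$ steps into $L$ blocks of $h$ steps. When coordinate $j$ is about to move in block $i$, expert $\sigma\in\{\pm1\}^L$ holds the position $\sigma_i\chi_j$. Its gain in that step is $\sigma_i\varepsilon\xi$.

**Lemma 14.** For every $d\ge1$, there is a martingale market on $2^d-1$ resources, of length at most $L+d$, with $\|v_0\|_1\ge\frac12$ and $\|v_k\|_1\le1$. Its gains have the form $G^\sigma=\sum_{i=1}^L\sigma_iX_i$, where
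$$\mathbb EX_i=0\qquad\text{and}\qquad\mathrm{Val}=\sum_i\mathbb E|X_i|\ge\sqrt{Ld}/23 .$$

*Proof.* Use the prices $\pi(\theta)$ with $h=\lceil d/L\rceil$, so that $d\le K\le L+d$. The initial mass is $1-2^{-d}$. Take
$$N=\lceil\sqrt{8K/d}\rceil\le4\sqrt{K/d}.$$
By Markov's inequality, exhaustion has probability at most $4K\varepsilon^2/d\le\frac18$.

Let $X_i$ be the sum of the moves $\varepsilon\xi$ made in block $i$. It has mean zero. By (2),
$$\mathbb E|X_i|\ge\varepsilon\sqrt{h/8}\ge\frac{\sqrt{d/L}}{8\sqrt8}.$$
Summing over $i$ proves the claim. ∎

### 6.2 Subpacing Learners

*Proof of the lower bound in Theorem 3.* Write $A=\sqrt{DTL}$ and $E=D\sqrt{L\ell}$.

**Step 1: Budget feasibility alone.** Apply Lemma 14 with $d=\min\{\ell,\lfloor T/(51D)\rfloor\}$. Since $L+d+1\le T/(17D)$, Lemma 6(b) gives
$$\mathrm{Sub}(W)\ge D\sqrt{Ld}/46=\Omega(\min\{A,E\}).\tag{7}$$
This proves the theorem if $A\le E$ or $W-D\ge E$. From now on, assume that $A>E$ and $W-D<E$. Then $W\le2E$, so (7) gives $W=O(\mathrm{Sub}(W))$.

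**Step 2: Restarting the walk.** A predictable price move benefits the experts in proportion to $D$ and the learner in proportion to $W$. All $\ell$ coordinates of the walk can be restarted by one such move, at a net cost of only $O(W-D)$.

Take $d=\ell$ and $h=\lfloor T/(51DL)\rfloor$, so that $K=\Theta(T/D)$. After each of the $K$ walk steps, insert an extra step. If the walk is exhausted, the extra step resets $\theta$ to $\theta^0$. Otherwise it does nothing. This market has $2K+1\le T/(17D)$ prices.

The price change $g$ in an extra step is known beforehand. Every expert holds the position $\operatorname{sgn}(g)$, taken coordinatewise, and gains $\|g\|_1\le2$.

Put $s=\sqrt K/N=2\varepsilon\sqrt K$. Consider the quantity
$$\|\theta-\theta^0\|_2^2+\tfrac\ell4\cdot(\text{number of resets so far}).$$
Resets leave it unchanged, so its final mean is $K\varepsilon^2=s^2/4$. The expected number of resets is therefore at most $s^2/\ell$, and $\mathrm{Drift}\le2s^2/\ell$.

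Every walk step now moves a coordinate. Khintchine's inequality gives
$$\mathrm{Val}\ge\mathrm{Drift}+\varepsilon L\sqrt{h/2}\ge\mathrm{Drift}+s\sqrt L/3.$$
By Lemma 6(c),
$$2\,\mathrm{Sub}(W)+W\ge\frac{D\sqrt L}3\,s-\frac{2(W-D)}\ell\,s^2.\tag{8}$$

**Step 3: Choosing the step size.** Let
$$s^*=\min\Big\{\sqrt K,\ \frac{D\ell\sqrt L}{12(W-D)}\Big\},\qquad N=\lceil\sqrt K/s^*\rceil.$$
Then $s^*/2\le s\le s^*$, and the right side of (8) is at least
$$\frac{D\sqrt L\,s^*}{12}=\Omega\Big(\min\Big\{A,\frac{E^2}{W-D}\Big\}\Big).$$
Since $W=O(\mathrm{Sub}(W))$ and $E^2/(W-D)\ge E$, the theorem follows. ∎

### 6.3 Pacing Learners

We now place one cube walk inside each stage of the bubble from Section 1.1.

*Proof of Theorem 2(b).* Let $d=\max\{1,\lfloor\ell/n\rfloor\}$. Then
$$d\le\ell,\qquad(2^d-1)^n\le m,\qquad\frac{n+\ell}3\le nd\le n+\ell.$$

**The market.** Take $n$ independent copies $v^{(1)},\dots,v^{(n)}$ of the market in Lemma 14. Rescale each copy to have initial mass $1$. Each copy then has mass at most $2$ at all times. Its rescaled variables $X_i^{(e)}$ have mean zero and still satisfy $\sum_i\mathbb E|X_i^{(e)}|\ge\sqrt{Ld}/23$.

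Index resources by $n$-tuples of nonempty subsets of $[d]$, and use the price
$$v=\nu\,\zeta\;v^{(1)}\otimes\dots\otimes v^{(n)},\qquad\nu=\frac{T\,4^{-n}}{34Dn(L+d)}.$$
The scalar $\zeta$ starts at $1$. There are $n$ epochs. Epoch $e$ runs copy $e$ while the other factors stay fixed. Each expert holds its position from copy $e$, viewed as a function of the $e$-th component of the resource index. The epoch ends with one more step, in which all positions are zero and an independent fair coin multiplies $\zeta$ by $2$ or by $0$.

Only one factor moves at a time, so $v$ is a martingale. Its initial mass is $\nu$, and its mass never exceeds $P=4^n\nu$. The hypothesis on $T$ gives $P\ge1$. There are at most $n(L+d+1)+1\le2n(L+d)$ prices, so Lemma 6 applies with all caps equal to $P$.

**Its value.** Let $\mu_e$ be the mass of $v$ at the start of epoch $e$. Then $\mathbb E\mu_e=\nu$, and
$$\max_\sigma G^\sigma=\sum_{i=1}^L\Big|\sum_{e=1}^n\mu_eX_i^{(e)}\Big|.$$

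For a mean-zero variable $X$ and a constant $a$, we have $\mathbb E|a+X|\ge\frac12\mathbb E|X|$. Indeed, if $a\ge0$ then $|a+X|\ge X_+$, and the case $a<0$ is symmetric.

Let $\mathcal E_e$ be the event that $\zeta$ first vanishes at the end of epoch $e$. Condition on any history before epoch $e$ in which $\zeta\ne0$. This fixes $\mu_e$ and the terms from earlier epochs. The event $\mathcal E_e$ then has probability $\frac12$ and is independent of copy $e$. On this event, all later terms vanish. Histories with $\zeta=0$ have $\mu_e=0$. Averaging over all histories gives
$$\mathbb E\Big[\mathbf 1_{\mathcal E_e}\max_\sigma G^\sigma\Big]\ge\frac14\,\mathbb E\mu_e\sum_i\mathbb E|X_i^{(e)}|\ge\frac{\nu\sqrt{Ld}}{92}.$$
The events $\mathcal E_e$ are disjoint, so $\mathrm{Val}\ge\nu n\sqrt{Ld}/92$.

**The regret.** Since $Dn\sqrt{Ld}\ge W_n/\sqrt3$, the assumption $W\le W_n/320$ implies that $W\le Dn\sqrt{Ld}/184$. Lemma 6(a) now gives regret at least
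$$\frac{\nu Dn\sqrt{Ld}}{184}=\Omega\Big(T4^{-n}\frac{\sqrt{Ld}}{L+d}\Big)=\Omega\Big(\frac{T4^{-n}}{\sqrt{L+\ell}}\Big).$$
The last step uses $Ld\ge(L+d)/2$ and $d\le\ell$. ∎
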